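\documentclass[10pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Q}{\mathbf{Q}}
\newcommand{\Qbar}{\overline{\mathbf{Q}}}
\newcommand{\q}{\mathbf{q}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\K}{\mathcal{K}_{\alpha}}
\newcommand{\norm}[1]{\lVert #1 \rVert}
\DeclareMathOperator{\dist}{dist}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}

\begin{document}

\title{Flexible Load Balancing via a Single Lyapunov Function: A Short Proof of Throughput and Heavy-traffic Delay Optimality}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Zhou, Tan and Shroff studied discrete-time load balancing with a fixed number of servers and bounded i.i.d.\ arrivals and services. They showed that a policy is throughput optimal and heavy-traffic delay optimal if it has a fixed bias toward shorter queues outside a cone around the diagonal, whatever it does inside. Their proof combines fluid limits with a state-space collapse argument. We give a short proof that uses neither. Both conclusions follow from the one-step drift of a smoothed total queue length. In the same model, the proof bounds the mean total queue length within $O(\log(1/\epsilon))$ of the resource-pooling lower bound as the spare capacity $\epsilon$ tends to zero. We also include a brief proof of their companion theorem, that collapse to the cone makes a throughput optimal policy heavy-traffic delay optimal.
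\end{abstract}

\section{Introduction}

A dispatcher receives tasks at rate $\lambda$ per time-slot and sends them to $N$ parallel queues with service rates $\mu_1,\dots,\mu_N$. Let $\epsilon=\sum_n\mu_n-\lambda$ be the spare capacity. No policy can do better than a single queue served by all the servers together, and a policy that matches this benchmark to leading order as $\epsilon\downarrow0$ is called heavy-traffic delay optimal. Join-the-shortest-queue (JSQ) does so by keeping the queues nearly equal~\cite{FS,ES}.

Zhou, Tan and Shroff~\cite{ZTS} showed that much less control is enough. They consider a cone $\K$, which can be almost as wide as the nonnegative orthant, and allow arbitrary routing inside it. Outside the cone, the policy must favor shorter queues with some intensity $\delta>0$. Their main result on such policies, Theorem~2 of~\cite{ZTS}, is that all of them are throughput optimal and heavy-traffic delay optimal.

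The original proof has three stages. Stability comes from a fluid limit, which is then converted into a multi-step drift bound. State-space collapse comes from a monotonicity property of the projection onto $\K$. Finally, Theorem~1 of~\cite{ZTS} turns collapse into delay optimality by estimating a cross term that involves unused service.

In this paper we replace all three stages by a Taylor expansion of one function. For the model of~\cite{ZTS}, recalled in Section~\ref{sec:model}, our contributions are as follows.
\begin{itemize}
\item We prove Theorem~2 of~\cite{ZTS} in full (Theorem~\ref{thm:flexible}). The argument has no fluid limit, projection, collapse estimate or unused-service term. Its only outside ingredient is the Foster--Lyapunov criterion.
\item The same calculation gives an explicit bound on the mean total queue length when $\epsilon\le\lambda\delta/4$. As a result, $\alpha$ and $\delta$ may vanish with $\epsilon$ provided that $\alpha\delta/(\epsilon\log(1/\epsilon))\to\infty$ (Proposition~\ref{prop:scaling}). This contains the range $\alpha\delta=\Omega(\epsilon^\beta)$, $\beta<1$, treated in~\cite{ZTS}.
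\item We also prove Theorem~1 of~\cite{ZTS}, although we no longer need it (Theorem~\ref{thm:collapse}). Here the outline is the original one, and the simplification is that the triangle inequality replaces the polar-cone decomposition.
\end{itemize}

\subsection{Related Work}

Resource pooling under JSQ goes back to~\cite{FS}. That the queues need not be kept equal was argued in~\cite{KL} and confirmed for a two-server policy in~\cite{TW}. The steady-state analysis in~\cite{ZTS} follows the drift method of Eryilmaz and Srikant~\cite{ES}, which builds on Kingman's bound~\cite{Kingman}. Later work has kept state-space collapse as an intermediate step. The Stein's method analysis of the same policy class in~\cite{ZS} imports the collapse bounds of~\cite{ZTS}, while~\cite{Pull} and~\cite{LZ} prove collapse for threshold policies and for periodically updated policies, respectively. For JSQ, a logarithmic error term was derived from collapse in~\cite{HVM}.

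The closest work in method is that of Meyn~\cite{Meyn}, and our smoothing $x\mapsto x+(e^{-\theta x}-1)/\theta$ is his. He uses it to make the derivatives of a Lyapunov function vanish at empty buffers, and constructs from it generalized MaxWeight policies with logarithmic regret; see also~\cite{MeynSafety}. We use it to analyze policies that are given in advance and are unconstrained on most of the state space.

Three further ideas are borrowed. A small bias toward lighter bins is known to control an exponential potential with a small exponent~\cite{PTW}. Exponentiating a Lyapunov function to obtain moments is due to Hajek~\cite{Hajek}. Test functions that ignore the state below a threshold appear in~\cite{LY}, and we use a smooth one. What we add is the observation that, for the smoothed queue length, the bias supplies enough extra drift to cancel the extra variance caused by smoothing. This is why collapse can be skipped.

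\subsection{Notations}

We write $\norm{\cdot}_1$ for the $l_1$ norm and $\dist(\cdot,\cdot)$ for Euclidean distance. The symbol $\E_{\q}$ denotes expectation given that the current queue-length vector is $\q$. Logarithms are natural.

\section{System Model and Preliminaries}
\label{sec:model}

The model and definitions in this section are those of~\cite{ZTS}.

\subsection{System Model}

\subsubsection{Arrival and Service}
In time-slot $t$, a batch of $A_\Sigma(t)$ tasks arrives and server $n$ offers $S_n(t)$ units of service. These are mutually independent i.i.d.\ sequences of nonnegative integers, with $\mathbb{P}(A_\Sigma(t)=0)>0$. They are bounded by constants $A_{\max}$ and $S_{\max}$ that do not depend on $\epsilon$. The service $S_n(t)$ has mean $\mu_n>0$ and variance $\nu_n^2$. With $\mu_\Sigma=\sum_n\mu_n$ and $\epsilon\in(0,\mu_\Sigma)$, the arrivals have mean $\lambda=\mu_\Sigma-\epsilon$ and variance $\sigma_\epsilon^2$, where $\sigma_\epsilon^2\to\sigma^2$ as $\epsilon\downarrow0$. We set
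\[
B=N\max(A_{\max},S_{\max}),\qquad
\zeta_\epsilon=\sigma_\epsilon^2+\sum_n\nu_n^2+\epsilon^2,\qquad
\zeta=\lim_{\epsilon\downarrow0}\zeta_\epsilon .
\]

\subsubsection{Queue Dynamics}
The batch is sent to a queue chosen using only the current vector of queue lengths $\Q(t)$ and independent randomness. Let $A_n(t)$ be the number of tasks sent to queue $n$, and let $\xi_n=A_n(t)-S_n(t)$. Then
\begin{equation}
\label{eq:dyn}
Q_n(t+1)=\max\{Q_n(t)+\xi_n,\,0\},
\end{equation}
so $\Q(t)$ is a Markov chain. The sum $\xi_\Sigma=\sum_n\xi_n$ does not depend on the routing, and
\begin{equation}
\label{eq:xi}
\E_{\q}[\xi_\Sigma]=-\epsilon,\qquad \E_{\q}[\xi_\Sigma^2]=\zeta_\epsilon,\qquad \sum_n|\xi_n|\le B,\qquad \lambda\le B .
\end{equation}

\subsection{Preliminaries}

Let $\Qbar$ denote a random vector with the stationary distribution. Its dependence on $\epsilon$ is left implicit.

\begin{definition}
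A policy is \emph{throughput optimal} if, for every $\epsilon\in(0,\mu_\Sigma)$, the chain is positive recurrent and $\Qbar$ has finite moments of all orders. It is \emph{heavy-traffic delay optimal} if
$\limsup_{\epsilon\downarrow0}\epsilon\,\E\norm{\Qbar}_1\le\zeta/2$.
\end{definition}

The constant $\zeta/2$ is the resource-pooling lower bound~\cite{ES}; it is rederived in Section~\ref{sec:proof1}.

For $\alpha\in(0,1]$, let $\K$ be the set of nonnegative combinations of the $N$ vectors that have one coordinate equal to $1$ and the others equal to $\alpha$. If the coefficients of $\x\in\K$ sum to $w$, then each coordinate of $\x$ lies in $[\alpha w,w]$. Hence
\begin{equation}
\label{eq:cone}
\min_n x_n\ge\alpha\max_n x_n\qquad\text{for all }\x\in\K .
\end{equation}
Our proofs use no other property of the cone.

The one result we quote is the Foster--Lyapunov criterion, in the following form~\cite[Theorem 14.0.1]{MT}.

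\begin{lemma}
\label{lem:foster}
Consider a Markov chain on a countable set, with kernel $P$ and a state $o$ that is accessible from every state and has $P(o,o)>0$. Suppose that $PH\le(1-\rho)H+C\mathbf{1}_F$ for a function $H$ with values in $[1,\infty)$, a finite set $F$, and constants $\rho\in(0,1)$ and $C<\infty$. Then the chain is positive recurrent, it converges from every initial state to a unique stationary distribution, and $H$ is integrable under that distribution.
\end{lemma}

In our model the empty state serves as $o$, because with positive probability no task arrives and every server offers service.

\section{Main Results}

\subsection{Multi-dimensional State-space Collapse}

In~\cite{ZTS}, collapse to $\K$ means that every moment of $\dist(\Qbar,\K)$ stays bounded as $\epsilon\downarrow0$. The following statement therefore contains Theorem~1 of that paper.

\begin{theorem}
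\label{thm:collapse}
Suppose that a policy is throughput optimal and that, for some fixed $\alpha\in(0,1]$, we have $\epsilon\,\E[\dist(\Qbar,\K)^2]\to0$ as $\epsilon\downarrow0$. Then the policy is heavy-traffic delay optimal.
\end{theorem}
\begin{proof}
See Section~\ref{sec:proof1}.
\end{proof}

\subsection{Flexible Load Balancing}

Rank the queues from shortest to longest, breaking ties at random. Let $m_n$ be the service rate of the $n$th queue in this ranking divided by $\mu_\Sigma$, and write the probability of routing to that queue as $m_n+\Delta_n$. Thus $\Delta$ is the deviation from routing in proportion to service rates. It may depend on the state, and $\sum_n\Delta_n=0$.

\begin{definition}
For $\alpha,\delta\in(0,1]$, a policy is \emph{$(\alpha,\delta)$-flexible} if, in every state outside $\K$, there is a $k\in\{2,\dots,N\}$ such that
\begin{equation}
\label{eq:flex}
\Delta_n\ge0\ \ (n<k),\qquad \Delta_n\le0\ \ (n\ge k),\qquad \Delta_1\ge\delta,\qquad \Delta_N\le-\delta .
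\end{equation}
\end{definition}

This is the form of the condition given in~\cite{ZS}. The arXiv version of~\cite{ZTS} also asks that $\Delta_k\ge0$, which is a special case. Taking $\delta\le1$ loses nothing, since $\Delta_1\le1$.

\begin{theorem}
\label{thm:flexible}
Fix $\alpha,\delta\in(0,1]$. Every $(\alpha,\delta)$-flexible policy is throughput optimal and heavy-traffic delay optimal. Moreover, whenever $\epsilon\le\lambda\delta/4$,
\begin{equation}
\label{eq:main}
\E\norm{\Qbar}_1\le\frac{\zeta_\epsilon}{2\epsilon}+\frac{12NB^2}{\alpha\delta\lambda}\Big(3+\log\frac{\lambda}{\epsilon}\Big).
\end{equation}
\end{theorem}
\begin{proof}
See Section~\ref{sec:proof2}.
\end{proof}

The idea is to count tasks with a weight that falls smoothly to zero as a queue empties, so that idling causes no boundary term. The price is an error in the drift and in the variance, of order $y=e^{-\theta\min_n q_n}$ for a smoothing parameter $\theta$. If $y$ is not negligible and the system holds many tasks, then the state is outside the cone. There the bias~\eqref{eq:flex} produces a negative drift of order $\delta y$, which pays for both errors.

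\subsection{Generalization}

Because~\eqref{eq:main} is explicit, the parameters may vary with the load. The next result extends Proposition~1 of~\cite{ZTS}, which assumes throughput optimality and $\alpha_\epsilon\delta_\epsilon=\Omega(\epsilon^\beta)$ for some $\beta\in[0,1)$.

\begin{proposition}
\label{prop:scaling}
Suppose that for each $\epsilon$ the policy is $(\alpha_\epsilon,\delta_\epsilon)$-flexible, and that $\alpha_\epsilon\delta_\epsilon/(\epsilon\log(1/\epsilon))\to\infty$ as $\epsilon\downarrow0$. Then it is throughput optimal and heavy-traffic delay optimal.
\end{proposition}
\begin{proof}
Stability, finiteness of moments and~\eqref{eq:main} are proved below for one value of $\epsilon$ at a time. Since $\delta_\epsilon/\epsilon\to\infty$, the bound~\eqref{eq:main} applies for small $\epsilon$, and its last term is $o(1/\epsilon)$.
\end{proof}

\section{Proofs}

The two proofs are independent of each other.

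\subsection{Proof of Theorem~\ref{thm:collapse}}
\label{sec:proof1}

Run the chain in steady state. Let $W=\norm{\Q(t)}_1$ and $W'=\norm{\Q(t+1)}_1$, and let $U\in[0,B]$ be the total unused service, so that $W'-U=W+\xi_\Sigma$. Taking means gives $\E U=\epsilon$, and hence $\E U^2\le B\epsilon$. Taking second moments gives
\begin{equation}
\label{eq:kingman}
\epsilon\,\E W=\tfrac12\zeta_\epsilon+\E[W'U]-\tfrac12\E U^2 .
\end{equation}
In particular, $\epsilon\,\E W\ge(\zeta_\epsilon-B\epsilon)/2$, which is the lower bound mentioned earlier.

Let $\x$ be the point of $\K$ nearest to $\Q(t+1)$, and let $r$ be their distance. If $U>0$, then some coordinate of $\Q(t+1)$ is zero, so $\min_n x_n\le r$. By~\eqref{eq:cone}, $\max_n x_n\le r/\alpha$, and so $W'\le N(r/\alpha+r)\le2Nr/\alpha$. The Cauchy--Schwarz inequality now yields
\[
\E[W'U]\le\frac{2N}{\alpha}\,\E[rU]\le\frac{2N}{\alpha}\sqrt{B\epsilon\,\E r^2}\longrightarrow0 .
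\]
Together with~\eqref{eq:kingman}, this proves the theorem. \qed

\subsection{Proof of Theorem~\ref{thm:flexible}}
\label{sec:proof2}

Fix $\epsilon\in(0,\mu_\Sigma)$ and define
\[
c=\frac{\lambda\delta}{2},\qquad \theta=\frac{c}{B^2},\qquad M=\frac{6N}{\alpha\theta}=\frac{12NB^2}{\alpha\delta\lambda}.
\]
Since $c\le B/2$, we have $B/M\le\theta B\le1/2$. Our Lyapunov function is
\[
V(\q)=\sum_n g(q_n),\qquad
g(x)=\begin{cases}x+(e^{-\theta x}-1)/\theta,&x\ge0,\\ 0,&x<0.\end{cases}
\]
It is nonnegative and satisfies
\begin{equation}
\label{eq:close}
V(\q)\le\norm{\q}_1\le V(\q)+N/\theta .
\end{equation}

\begin{lemma}
\label{lem:drift}
Under an $(\alpha,\delta)$-flexible policy, let $\Q(t)=\q$, $V=V(\q)$ and $y=e^{-\theta\min_n q_n}$. The increment $D=V(\Q(t+1))-V$ satisfies $|D|\le B$ and
\begin{align}
\E_{\q}[D]&\le-\epsilon(1-y)-cy+2\lambda e^{-V/M},\label{eq:first}\\
\E_{\q}[D^2]&\le\zeta_\epsilon+3B^2y.\label{eq:second}
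\end{align}
\end{lemma}

\begin{proof}
Condition on the tie-breaking and relabel the servers so that $q_1\le\dots\le q_N$. Put $y_n=e^{-\theta q_n}$, so that $y=y_1\ge\dots\ge y_N$.

Since $g$ vanishes on $(-\infty,0]$, the maximum in~\eqref{eq:dyn} has no effect on $g$, and $D=\sum_n[g(q_n+\xi_n)-g(q_n)]$. The derivative $g'$ is Lipschitz with values in $[0,1]$, so $|D|\le B$. Within distance $B$ of $q_n$, we have $0\le g''\le\theta e^{\theta B}y_n\le2\theta y$ almost everywhere. Taylor's formula therefore gives
\begin{equation}
\label{eq:taylor}
D=\sum_n(1-y_n)\xi_n+R,\qquad 0\le R\le\theta y\sum_n\xi_n^2\le cy .
\end{equation}
It follows that $|D-\xi_\Sigma|\le By+cy\le\frac32By$. As $|D+\xi_\Sigma|\le2B$, we get $D^2\le\xi_\Sigma^2+3B^2y$, which proves~\eqref{eq:second}.

Next, $\xi_n$ has mean $\lambda(m_n+\Delta_n)-\mu_\Sigma m_n=\lambda\Delta_n-\epsilon m_n$. Using $\sum_n\Delta_n=0$ and $\sum_n m_n=1$ in~\eqref{eq:taylor}, we obtain
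\[
\E_{\q}[D]\le-\epsilon(1-y)-\lambda\sum_n\Delta_ny_n+cy .
\]
Let $z=e^{-\theta\alpha q_N}$, and note that $z\le e^{-V/M}$ because $V\le Nq_N$. Since $\lambda\delta=2c$, the bound~\eqref{eq:first} will follow from
\[
\sum_n\Delta_ny_n\ge\delta y-2z .
\]
If $\q\notin\K$, then by~\eqref{eq:flex} every term $\Delta_n(y_n-y_k)$ is nonnegative. Keeping the first and the last,
\[
\sum_n\Delta_ny_n=\sum_n\Delta_n(y_n-y_k)\ge\delta(y_1-y_k)+\delta(y_k-y_N)\ge\delta y-z .
\]
If $\q\in\K$, then $y\le z$ by~\eqref{eq:cone}. Since $\Delta_n\ge-m_n$ under any routing rule,
\[
\sum_n\Delta_ny_n\ge-y\ge\delta y-2z .\qedhere
\]
\end{proof}

\subsubsection{Throughput Optimality}

Let $\eta=\min(\epsilon,c)/2$. The first two terms in~\eqref{eq:first} form a convex combination of $-\epsilon$ and $-c$, so their sum is at most $-2\eta$. By~\eqref{eq:close}, the third term is at most $\eta$ outside a finite set $F$. Take $s=\eta/(2B^2)$, so that $|sD|\le1$. From $e^x\le1+x+x^2$ for $|x|\le1$, we get
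\[
\E_{\q}[e^{sD}]\le1-s\eta+s^2B^2=1-s\eta/2\qquad\text{for }\q\notin F .
\]
On $F$ we simply use $|D|\le B$. Lemma~\ref{lem:foster} with $H=e^{sV}$ shows that the chain is positive recurrent and that $\E e^{sV(\Qbar)}<\infty$. By~\eqref{eq:close}, all moments of $\Qbar$ are finite.

\subsubsection{Heavy-traffic Delay Optimality}

Assume now that $\epsilon\le\lambda\delta/4=c/2$. Then~\eqref{eq:first} implies
\begin{equation}
\label{eq:heavy}
\E_{\q}[D]\le-\epsilon-\tfrac12cy+2\lambda e^{-V/M}.
\end{equation}
We follow Kingman's argument, using a test function that is quadratic for large $V$ and nearly flat where the last term of~\eqref{eq:heavy} matters. Define
\[
\psi(u)=M\log\Big(1+\frac{\epsilon}{\lambda}e^{u/M}\Big),\qquad \varphi(u)=\int_0^u\psi(v)\,dv .
\]
With $w=(\epsilon/\lambda)e^{u/M}$, the derivative $\psi'(u)=w/(1+w)$ is increasing in $u$, and $\psi'(u+B)\le e^{B/M}\psi'(u)\le2\psi'(u)$. The inequalities $\max\{\log w,\,w/(1+w)\}\le\log(1+w)\le w$ then give
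\begin{equation}
\label{eq:psi}
u-M\log\frac{\lambda}{\epsilon}\le\psi(u)\le\frac{M\epsilon}{\lambda}e^{u/M},
\qquad
\psi'(u+B)\le\min\Big\{1,\frac{2\psi(u)}{M}\Big\}.
\end{equation}
For every state $\q$,
\begin{align*}
\E_{\q}[\varphi(V+D)-\varphi(V)]
&\overset{(a)}{\le}\psi(V)\,\E_{\q}[D]+\tfrac12\psi'(V+B)\,\E_{\q}[D^2]\\
&\overset{(b)}{\le}\psi(V)\Big(-\epsilon-\frac{cy}{2}+2\lambda e^{-V/M}\Big)+\frac{\zeta_\epsilon}{2}+\frac{3B^2y}{M}\,\psi(V)\\
&\overset{(c)}{\le}-\epsilon\psi(V)+2M\epsilon+\frac{\zeta_\epsilon}{2}.
\end{align*}
Here (a) is Taylor's formula with $|D|\le B$. Step (b) uses~\eqref{eq:heavy}, \eqref{eq:second} and the two bounds on $\psi'$ in~\eqref{eq:psi}. In (c), the terms containing $y$ have a nonpositive sum because $3B^2/M\le\theta B^2/2=c/2$, and the exponential term is controlled by the upper bound on $\psi$.

Since $\varphi$ grows quadratically, $\varphi(V(\Qbar))$ is integrable, and the left-hand side has mean zero in steady state. Hence
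\[
\E\,\psi(V(\Qbar))\le\frac{\zeta_\epsilon}{2\epsilon}+2M .
\]
Finally, \eqref{eq:close}, \eqref{eq:psi} and $N/\theta\le M$ give $\norm{\q}_1\le\psi(V(\q))+M\log(\lambda/\epsilon)+M$. This proves~\eqref{eq:main}. Multiplying~\eqref{eq:main} by $\epsilon$ and letting $\epsilon\downarrow0$, so that $\lambda\to\mu_\Sigma$, shows that the policy is heavy-traffic delay optimal. \qed

\begin{remark}
The proof in~\cite{ZTS} also shows along the way that flexible policies collapse to $\K$. That fact is not part of the statement of their Theorem~2, and our argument neither uses nor reproves it.
\end{remark}

\section{Conclusions}

For the flexible policies of~\cite{ZTS}, the first two moments of the increment of one smoothed queue length are enough to establish both throughput optimality and heavy-traffic delay optimality. The cone enters only through~\eqref{eq:cone}, which forces the bias to be active whenever one queue is nearly empty and another is long. The resulting bound is explicit, and it allows the cone to widen and the bias to weaken as the load grows, at the rate given in Proposition~\ref{prop:scaling}.

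\begin{thebibliography}{99}

\bibitem{ES}
A.~Eryilmaz and R.~Srikant.
Asymptotically tight steady-state queue length bounds implied by drift conditions.
\emph{Queueing Systems}, 72:311--359, 2012.

\bibitem{FS}
G.~Foschini and J.~Salz.
A basic dynamic routing problem and diffusion.
\emph{IEEE Transactions on Communications}, 26(3):320--327, 1978.

\bibitem{Hajek}
B.~Hajek.
Hitting-time and occupation-time bounds implied by drift analysis with applications.
\emph{Advances in Applied Probability}, 14(3):502--525, 1982.

\bibitem{HVM}
D.~Hurtado-Lange, S.~M.~Varma, and S.~T.~Maguluri.
Logarithmic heavy traffic error bounds in generalized switch and load balancing systems.
arXiv:2003.07821, 2020.

\bibitem{KL}
F.~P.~Kelly and C.~N.~Laws.
Dynamic routing in open queueing networks: Brownian models, cut constraints and resource pooling.
\emph{Queueing Systems}, 13:47--86, 1993.

\bibitem{Kingman}
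J.~F.~C.~Kingman.
Some inequalities for the queue GI/G/1.
\emph{Biometrika}, 49:315--324, 1962.

\bibitem{LY}
X.~Liu and L.~Ying.
A simple steady-state analysis of load balancing algorithms in the sub-Halfin-Whitt regime.
arXiv:1804.02622, 2018.

\bibitem{LZ}
Y.~Luo and M.~Zubeldia.
Load balancing policies in heterogeneous systems: Non-monotone stability and heavy-traffic optimality.
arXiv:2510.14284, 2025.

\bibitem{MeynSafety}
S.~Meyn.
Dynamic safety-stocks for asymptotic optimality in stochastic networks.
\emph{Queueing Systems}, 50:255--297, 2005.

\bibitem{Meyn}
S.~Meyn.
Stability and asymptotic optimality of generalized MaxWeight policies.
\emph{SIAM Journal on Control and Optimization}, 47(6):3259--3294, 2009.

\bibitem{MT}
S.~Meyn and R.~L.~Tweedie.
\emph{Markov Chains and Stochastic Stability}.
Cambridge University Press, second edition, 2009.

\bibitem{PTW}
Y.~Peres, K.~Talwar, and U.~Wieder.
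The $(1+\beta)$-choice process and weighted balls-into-bins.
In \emph{Proceedings of the ACM-SIAM Symposium on Discrete Algorithms}, 2010.

\bibitem{TW}
Y.-C.~Teh and A.~R.~Ward.
Critical thresholds for dynamic routing in queueing networks.
\emph{Queueing Systems}, 42(3):297--316, 2002.

\bibitem{ZS}
X.~Zhou and N.~Shroff.
A note on load balancing in many-server heavy-traffic regime.
arXiv:2004.09574, 2020.

\bibitem{ZTS}
X.~Zhou, J.~Tan, and N.~Shroff.
Flexible load balancing with multi-dimensional state-space collapse: Throughput and heavy-traffic delay optimality.
\emph{Performance Evaluation}, 127--128:176--193, 2018. Results are numbered as in arXiv:1806.02939.

\bibitem{Pull}
X.~Zhou, J.~Tan, and N.~Shroff.
Heavy-traffic delay optimality in pull-based load balancing systems: Necessary and sufficient conditions.
arXiv:1808.06911, 2018.

\end{thebibliography}

\end{document}
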